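\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\repu}{RePU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diver}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Elliptic regularity in Barron spaces and the choice of activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent If the data of an elliptic equation are infinitely wide shallow neural networks, is the solution one too? The answer depends on the activation function. We prove that a Barron space has interior elliptic regularity, for nonlinear systems and data of any size, if and only if it is closed under products. Smooth sigmoids and the cosine pass this test, while ReLU, all its powers $\repu_s$, softplus, GELU and SiLU fail it. Exactly one Barron space of order $s$ inside the $\repu_s$ space passes. It is the space generated by $\tanh$, and it is the real interpolation space of the $\repu$ hierarchy. In this space, solutions of fully nonlinear second order equations gain two orders, also up to flat Dirichlet boundaries. For small perturbations of $1-\Delta$ on $\R^d$ the estimates are dimension-free, whereas for large coefficients the Barron norm of the solution can grow exponentially with the dimension.
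\\ \\
\textbf{keywords:} Neural networks, activation functions, Barron spaces, elliptic regularity, Banach algebras, interpolation
\end{abstract}

\section{Introduction}
An infinitely wide shallow neural network with activation function $\sigma$ is a function of the form
\begin{equation}\label{eq:network}
f(x)=\int_{\R^{d+1}}\sigma(\ip xw+b)\,d\mu(w,b),\qquad x\in K\subseteq\R^d .
\end{equation}
The Barron space $\B^s_\sigma(K)$ of order $s$ consists of the functions for which
\begin{equation}\label{eq:norm}
\|f\|_{\B^s_\sigma(K)}=\inf\int(1+\|w\|_{\ell^1}+|b|)^s\,d|\mu|(w,b)
\end{equation}
is finite, where $\mu$ ranges over the measures satisfying \eqref{eq:network}. The default domain is $\X=[-1,1]^d$. For Lipschitz $\sigma$ and $s=1$ this is the usual Barron space. For $\sigma=\repu_s=\max(0,\cdot)^s$ we write $\B_{\repu_s}$, with $\repu_0$ the step function. In that case the $1$ in \eqref{eq:norm} can be dropped, by homogeneity.

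Heeringa et al.\ [2023] proved that $\B_{\repu_t}\hookrightarrow\B_{\repu_s}$ for $s\le t$, and that the spaces of most common activation functions embed into $\B_{\repu_1}$. They compared this hierarchy to the Sobolev scale, and suggested that a higher $s$ might remove difficulties that arise when Barron functions are used as data in differential equations.

What makes the Sobolev and H\"older scales useful for such equations is elliptic regularity: solutions are as regular as the data allow. For Barron spaces this would mean that solutions are again neural networks, and so can be approximated with $n$ neurons at the rate $n^{-1/2}$ in every dimension. The classical theory does not give this, because H\"older spaces embed into the usual Barron spaces only when their order is about $d/2$ or more. We determine which activation functions have such a theory.

\subsection{Related work}
The study of differential equations with Barron data begins with [E and Wojtowytsch, 2022a], which treats equations with explicit solution formulas and also gives counterexamples. Elliptic problems with $\repu$ and ReLU data are studied further in [Vaishampayan and Wojtowytsch, 2024] and [Wojtowytsch, 2026]. The structure theorem of [E and Wojtowytsch, 2022b] implies that the ReLU space is not closed under products. Weights of higher order as in \eqref{eq:norm} appear in [Heeringa et al., 2023] and [Lu and Zhang, 2026].

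For variable coefficients, Chen et al.\ [2021] show that solutions of linear equations can be \emph{approximated} by Barron functions, with norm bounds that grow as the error decreases. They assume that $\sigma(y_1)\sigma(y_2)$ is a Barron function on $\R^2$, as it is for the cosine, and we use their reduction of products to two variables. Marwah et al.\ [2023] obtain approximation results for nonlinear variational problems.

Exact regularity is known in the spectral Barron spaces, which correspond to $\sigma=\cos$. Schr\"odinger operators are treated in [Chen et al., 2023], see also [Choulli et al., 2025]. Linear equations with variable leading coefficients are treated under a smallness assumption in [Chen et al., 2026]. Transferring these results to $\repu$ spaces through the embeddings of [Heeringa et al., 2023] and [Wu, 2023] loses more than one of the two orders gained.

Several of our tools have classical models. The spaces $\A^s$ below are a variant of the ridge spaces of [Cand\`es, 1998], and in one variable they are relatives of the bump algebra [Meyer, 1992]. Their minimality is in the spirit of [Feichtinger and Gr\"ochenig, 1989]. The use of an extra variable in Lemma~\ref{lem:dyadic} resembles Uspenski\u{\i}'s trace theorem [Mironescu and Russ, 2015]. Frozen coefficients and scale invariant interior norms come from Schauder theory [Gilbarg and Trudinger, 2001].

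\subsection{Our contribution}
Let $s>0$. We call a non-polynomial $\sigma:\R\to\R$ an \emph{activation function of order $s$} if
\begin{equation}\label{eq:order}
|\sigma(t)-\sigma(t')|\le C(1+|t|+|t'|)^{s-\alpha}|t-t'|^\alpha
\end{equation}
for some $0<\alpha\le\min(s,1)$. This covers $\repu_s$, and for $s\ge1$ all non-affine Lipschitz functions. A \emph{smooth sigmoid} is a non-constant smooth function whose derivatives of order one and higher are integrable. Examples are $\tanh$, $\arctan$, the logistic function and the error function. Smooth sigmoids and the cosine have every order.

On an open set $U\subseteq\R^d$ we consider systems
\begin{equation}\label{eq:system}
\sum_{i=1}^d\partial_i\big[F_i(v(x),a(x))\big]=F_0(v(x),a(x))
\end{equation}
in the sense of distributions. The unknown $v$, the data $a$ and the maps $F_i$ are real and vector valued, and the $F_i$ are defined near the range of $(v,a)$. A solution is \emph{elliptic} if the matrix $\sum_{i=1}^d\xi_i\,\partial_vF_i(v(x),a(x))$ is injective for all $x\in U$ and $\xi\ne0$. Second order equations, in divergence form or fully nonlinear, take this form when derivatives are added as unknowns.

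We say that $\B^s_\sigma$ \emph{has elliptic regularity} if the following holds in every dimension: whenever the $F_i$ are real analytic and $a$ lies in $\B^s_\sigma$ on compact subsets of $U$, so does every locally H\"older continuous elliptic solution $v$. We say that $\B^s_\sigma$ is \emph{closed under products} if $\B^s_\sigma(\X)$ is so in every dimension.

\begin{theorem}\label{th:main}
Let $\sigma$ be an activation function of order $s>0$. Then $\B^s_\sigma$ has elliptic regularity if and only if it is closed under products. Moreover,
\begin{enumerate}
\item both properties hold for the cosine and for all smooth sigmoids. The smooth sigmoids all generate the space $\B^s_{\tanh}$. In this space $\|fg\|\le C\|f\|\|g\|$ with $C$ independent of $d$, and the $F_i$ need only be smooth;
\item if $\B^s_\sigma\hookrightarrow\B_{\repu_s}$ in every dimension, then both properties hold if and only if $\B^s_\sigma=\B^s_{\tanh}$ in every dimension. They fail for every $\repu_s$, and for softplus, GELU, SiLU, Mish and ELU with $s=1$;
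\item if $0\le s_0<s<s_1$ and $s=(1-\theta)s_0+\theta s_1$, then on $\X$
\[
\B^s_{\tanh}=(\B_{\repu_{s_0}},\B_{\repu_{s_1}})_{\theta,1},
\]
with constants polynomial in $d$.
\end{enumerate}
\end{theorem}

The main statement is particular to Barron spaces: the algebras $C^1$ and $C^{0,1}$ have no elliptic regularity. Its proof rests on the observation that if $yf(x)$ is a network in the variables $(x,y)$, then the dyadic frequency pieces of $f$ have summable Barron norms. For second order equations we obtain the full gain of regularity.

\begin{theorem}\label{th:second}
Let $s>0$. Let $\Gamma$ be a relatively open, possibly empty, subset of $\partial U$, near each point of which $U$ coincides with a half-space. Let $a$ lie in $\B^s_{\tanh}$ on compact subsets of $U\cup\Gamma$, and let $F$, $A$ and $B$ be smooth.
\begin{enumerate}
\item Let $u\in C^{2,\alpha}_{\rm loc}(U\cup\Gamma)$ solve $F(\nabla^2u,\nabla u,u,a)=0$, where the derivative of $F$ in its first argument is positive definite along the solution on $U\cup\Gamma$. If $u|_\Gamma$ lies in $\B^{s+2}_{\tanh}$ on compact subsets of $\Gamma$, then $u\in\B^{s+2}_{\tanh}(K)$ for every compact $K\subset U\cup\Gamma$.
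\item Let $u\in C^{1,\alpha}_{\rm loc}(U)$ solve $\diver A(\nabla u,u,a)=B(\nabla u,u,a)$, where the derivative of $A$ in its first argument is positive definite along the solution. Then $u\in\B^{s+1}_{\tanh}(K)$ for every compact $K\subset U$.
\end{enumerate}
\end{theorem}

Here $\alpha>0$ is arbitrary, nothing is assumed small, and $s$ is unrelated to $d$. The H\"older hypothesis is often automatic. For example, let $-\diver(A\nabla u)+Vu=f$ be uniformly elliptic with $A$, $V$, $f$ in the usual $\tanh$ Barron space. Every $H^1$ solution is locally $C^{1,\alpha}$ by Schauder theory, and hence locally in $\B^2_{\tanh}$. Sampling from its measure, as in [Barron, 1993], gives networks with $n$ neurons and local $H^2$ error $O(n^{-1/2})$. By [Caffarelli, 1990], the theorem also applies to strictly convex solutions of the Monge--Amp\`ere equation $\det\nabla^2u=a>0$.

For the $\repu$ hierarchy itself, the outcome is the same at every level.

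\begin{corollary}\label{cor:repu}
In point 1 of Theorem~\ref{th:second}, let instead $a$ lie in $\B_{\repu_s}$ and $u|_\Gamma$ in $\B_{\repu_{s+2}}$ on compact sets. Then $u\in\B_{\repu_t}(K)$ for all $0\le t<s+2$. For every $s>0$ the conclusion fails at $t=s+2$, already in the interior and for the equation $(2+x_2)^{-1}\Delta u=\repu_s(x_1)$.
\end{corollary}

Section~\ref{sec:sigmoid} develops the calculus of $\B^s_{\tanh}$. Section~\ref{sec:elliptic} proves the regularity statements and examines their dependence on $d$. Section~\ref{sec:repu} proves points 2 and 3 of Theorem~\ref{th:main} and the corollary.

\subsection{Notation}
We write $\|w\|$ for the $\ell^1$ norm and $|w|$ for the Euclidean norm. Constants in $\lesssim$ may depend on $s$, $\sigma$ and $d$, unless we call them dimension-free. Measures may be complex, and a real function is also represented by the real part of its measure. Vector valued functions are treated componentwise.

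We set $\hat f(\xi)=\int e^{-i\ip x\xi}f(x)\,dx$ and denote the Fourier multiplier with symbol $m$ by $m(D)$. The class $S^k$ consists of the symbols with $|\partial^\beta m(\xi)|\le C_\beta(1+|\xi|)^{k-|\beta|}$. Their kernels agree with Schwartz functions outside any neighbourhood of the origin, and symbols in $S^0$ act boundedly on $C^\alpha(\R^d)$ for $0<\alpha<1$ [Stein, 1993, Chapter VI].

Fix a smooth radial function $0\le\zeta\le1$, with the same profile in all dimensions, that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\Pi_0=\zeta(D)$ and $\Pi_j=\zeta(2^{-j}D)-\zeta(2^{1-j}D)$ for $j\ge1$. In one variable, define $\varphi$ by $\hat\varphi=\zeta$ and put $\psi=\varphi-\frac12\varphi(\cdot/2)$. Then $\hat\psi$ is supported in $\frac12\le|\tau|\le2$, and
\begin{equation}\label{eq:telescope}
\varphi(t)=\sum_{j\ge0}2^{-j}\psi(2^{-j}t).
\end{equation}
Finally, fix $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa(y)\,dy=0$ and $\int y\kappa(y)\,dy=1$.

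\section{Barron spaces with sigmoidal activation functions}\label{sec:sigmoid}
We first collect some facts that hold for every activation function. We then replace $\tanh$ by the band-limited function $\varphi$, and use this to derive the rules of calculus.

\subsection{General properties}
The space $\B^s_\sigma(K)$ is a quotient of a weighted space of measures. It is therefore complete, and its elements extend to $\B^s_\sigma(\R^d)$ with almost the same norm. By \eqref{eq:order} they grow at most like $(1+|x|)^s$, and $\B^s_\sigma(K)\hookrightarrow C^\alpha(K)$ for bounded $K$.

Pushing $\mu$ forward along $(w,b)\mapsto(L^\top w,b+\ip yw)$ shows that composition with $x\mapsto Lx+y$ is bounded. Its norm is at most $1$ when $L=\ell I$ and $|\ell|+\|y\|_{\ell^\infty}\le1$. In the same way,
\begin{equation}\label{eq:conv}
\|k*f\|_{\B^s_\sigma(\R^d)}\le\|f\|_{\B^s_\sigma(\R^d)}\int|k(y)|(1+|y|)^s\,dy .
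\end{equation}

\subsection{A band-limited model}
Put $|\mu|_s=\int(1+\|w\|)^s\,d|\mu|$. For $s>0$, let $\A^s(K)$ be the Banach space of networks \eqref{eq:network} with activation function $\varphi$ and norm $\|f\|_{s,K}=\inf|\mu|_s$. We omit $K$ when $K=\R^d$. Since the bias carries no weight, $\|\cdot\|_s$ is translation invariant. By \eqref{eq:telescope}, every $f\in\A^s$ is also a network with activation function $\psi$, at the cost of doubling $|\mu|_s$.

The first lemma reduces estimates in $\A^s$ to estimates for single neurons. We use it throughout.

\begin{lemma}\label{lem:mink}
The unit ball of $\A^s(K)$ is closed under pointwise limits. If $f(x)=\int f_\omega(x)\,d\nu(\omega)$ for all $x\in K$, and $\|f_\omega\|_{s,K}\le M(\omega)$ with $M$ measurable, then $\|f\|_{s,K}\le\int M\,d|\nu|$.
\end{lemma}
\begin{proof}
For fixed $x$, the function $(w,b)\mapsto(1+\|w\|)^{-s}\varphi(\ip xw+b)$ lies in $C_0(\R^{d+1})$. By the Banach--Alaoglu theorem, the networks with $|\mu|_s\le1$ form a compact set for pointwise convergence. This set is therefore the closed unit ball. By the Hahn--Banach theorem it is defined by inequalities $|\Lambda f|\le1$, where each $\Lambda$ is a finite combination of point evaluations. Such $\Lambda$ commute with the integral.
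\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\Lambda(x)=(\ip x{w_i}+b_i)_{i=1}^m$ maps $K$ into $K'\subseteq\R^m$, then
\[
\|\Phi\circ\Lambda\|_{s,K}\le\max_i(1+\|w_i\|)^s\,\|\Phi\|_{s,K'}.
\]
\item For continuous $\Phi\in L^1(\R^m)$ we have $\|\Phi\|_s\lesssim\sum_{j\ge0}2^{j(s+m)}\|\Pi_j\Phi\|_{L^1}$.
\item For integers $0\le k<s+1<M$, $\lambda\ge1$ and $h\in W^{M,1}(-1,1)$,
\[
\|h\|_{s,[-1,1]}\lesssim\lambda^{s+1}\big(\lambda^{-k}\|h\|_{W^{k,1}}+\lambda^{-M}\|h\|_{W^{M,1}}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For point 1, push a measure representing $\Phi$ forward along
\begin{equation}\label{eq:push}
(\omega,\beta)\mapsto\Big(\sum_i\omega_iw_i,\ \beta+\sum_i\omega_ib_i\Big).
\end{equation}

For point 2, let $\hat\Phi_0=\zeta(2\,\cdot)$. Fourier inversion in polar coordinates gives $\Phi_0(x)=\int_{S^{m-1}}g(\ip x\omega)\,d\omega$ with $\hat g(\tau)=c_m|\tau|^{m-1}\zeta(2\tau)$. As $\hat g$ is Lipschitz and supported in $[-1,1]$, we have $g\in L^1$ and $g=g*\varphi$. Hence $\Phi_0\in\A^s$. The claim follows from $\Pi_j\Phi=\Pi_j\Phi*2^{(j+2)m}\Phi_0(2^{j+2}\cdot)$ and point 1.

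For point 3, extend $h$ to $\R$ by an operator that is bounded on both Sobolev spaces. In point 2, use $\|\Pi_jh\|_{L^1}\lesssim2^{-jk}\|h\|_{W^{k,1}}$ for $2^j\le\lambda$, and the same bound with $M$ for $2^j>\lambda$.
\end{proof}

\begin{proposition}\label{prop:model}
For every activation function $\sigma$ of order $s$ we have $\A^s(\X)\hookrightarrow\B^s_\sigma(\X)$. If $\sigma$ is a smooth sigmoid, the two spaces are equal. The constants are dimension-free.
\end{proposition}
\begin{proof}
The embedding is Lemma~\ref{lem:minimal} in the appendix. For a smooth sigmoid, let $\lambda=1+\|w\|$ and $h(t)=\sigma(\|w\|t+b)$. Then $\|h\|_{W^{k,1}(-1,1)}\lesssim\lambda^{k-1}$ for all $k\ge1$. Points 3 and 1 of Lemma~\ref{lem:basic} give $\|\sigma(\ip xw+b)\|_{s,\X}\lesssim\lambda^s$.
\end{proof}

By scaling and restriction, the inclusions hold on every bounded set $K$. By point 2 of Lemma~\ref{lem:basic}, $\A^s$ contains the Schwartz functions and the compactly supported $C^n$ functions with $n>s+d$. Thus \emph{bounds on finitely many derivatives of $f$ near $K$ bound its norm in $\A^s(K)$ and in $\B^s_\sigma(K)$}.

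\subsection{Products, compositions and multipliers}
\begin{proposition}\label{prop:calculus}
Let $s,t>0$.
\begin{enumerate}
\item $\|fg\|_{s,K}\lesssim\|f\|_{s,K}\|g\|_{s,K}$, with a dimension-free constant.
\item If $\Phi\in C^\infty(\R^m)$, then $f\mapsto\Phi(f)$ maps bounded sets of real functions in $\A^s(K)^m$ to bounded sets in $\A^s(K)$, uniformly in $K\subseteq\X$.
\item If $m\in S^{t-s}$, then $m(D):\A^t\to\A^s$ is bounded.
\item Every $g\in\A^s(\R^{d-1})$ has a harmonic extension in $\A^s(\{x_d\ge0\})$, with a dimension-free bound.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $\gamma$ represent the Schwartz function $\varphi(y_1)\varphi(y_2)$ in $\A^s(\R^2)$, and let $\mu$ and $\nu$ represent $f$ and $g$. The push-forward $\pi$ of $\gamma\otimes\mu\otimes\nu$ along \eqref{eq:push} represents $fg$. With $C=|\gamma|_s$, it satisfies
\begin{equation}\label{eq:tame}
|\pi|_0\le C|\mu|_0|\nu|_0,\qquad|\pi|_s\le C\big(|\mu|_s|\nu|_0+|\mu|_0|\nu|_s\big).
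\end{equation}

2. Let $g$ be represented by a real measure $\mu$ with $|\mu|_s\le\lambda^s$, where $\lambda\ge1$. Write $g=g_1+g_2$ by restricting $\mu$ to $\|w\|\le\lambda$ and to $\|w\|>\lambda$. The second part has mass at most $1$. Induction on \eqref{eq:tame} gives $\|g_2^n\|_s\le nC^{n-1}\lambda^s$ for $n\ge1$, so $\|e^{ig_2}\|_s\lesssim\lambda^s$. Each derivative of $e^{ig_1}$ is bounded by a constant times a power of $\lambda$. By point 1, the same is then true of $\|e^{ig}\|_{s,\X}$. As $f$ is bounded, we may assume that $\Phi$ has compact support. The claim now follows from $\Phi(f)=(2\pi)^{-m}\int\hat\Phi(\tau)e^{i\ip\tau f}\,d\tau$.

3. The operator maps $\psi(\ip xw+b)$ to $h(\ip xw+b)$, where $\hat h(\tau)=m(\tau w)\hat\psi(\tau)$. Since $\frac12\le|\tau|\le2$ on $\supp\hat\psi$, each Schwartz seminorm of $h$ is $\lesssim(1+\|w\|)^{t-s}$. Apply Lemma~\ref{lem:basic}.

4. The function $\Phi(t,y)=\frac1{2\pi}\int\hat\psi(\tau)e^{it\tau-|\tau|y}\,d\tau$ is harmonic, and for $y\ge0$ it agrees with a Schwartz function on $\R^2$. So $\Phi(\ip{x'}w+b,|w|x_d)$ is a harmonic extension of $\psi(\ip{x'}w+b)$, and its norm is $\lesssim(1+\|w\|)^s$ by Lemma~\ref{lem:basic}.
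\end{proof}

Hence $\B^s_{\tanh}$ is closed under products. So is $\B^s_{\cos}$, by the addition formula.

\section{Elliptic regularity}\label{sec:elliptic}
One direction of Theorem~\ref{th:main} is immediate: $v=a_1a_2$ is an elliptic solution of $\nabla(v-a_1a_2)=0$, so elliptic regularity implies closure under products. We prove the converse in Sections~\ref{sec:dyadic} and~\ref{sec:interior}, and Theorem~\ref{th:second} in Section~\ref{sec:boundary}. The role of the dimension is discussed in Section~\ref{sec:dimension}.

\subsection{From products to singular integrals}\label{sec:dyadic}
Assume that $\B=\B^s_\sigma$ is closed under products. By the closed graph and uniform boundedness theorems, multiplication is bounded on $\B(\X)$. By scaling and extension it is bounded on $\B(K)$, uniformly for $K$ in a fixed cube. If $\eta_1,\dots,\eta_n\in C_c^\infty$ sum to $1$ on $K$, then multiplying local extensions of $f$ by the $\eta_i$ gives
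\begin{equation}\label{eq:glue}
\|f\|_{\B(K)}\le C(\eta_1,\dots,\eta_n)\sum_i\|f\|_{\B(K\cap\supp\eta_i)} .
\end{equation}
It therefore suffices to prove regularity near each point.

\begin{lemma}\label{lem:dyadic}
Let $Q$ be a cube. Every $f\in\B(Q)$ has an extension $E$ to $\R^d$ with
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}\|\Pi_jE\|_{\B(\R^d)}\lesssim\|f\|_{\B(Q)} .
\end{equation}
This extension satisfies $\|m(D)E\|_{\B(\R^d)}\lesssim\|f\|_{\B(Q)}$ uniformly for $m$ in bounded subsets of $S^0$. Moreover, $E(r\,\cdot)-E(0)\to0$ in $\B(3\X)$ as $r\to0$.
\end{lemma}
\begin{proof}
The function $yf(x)$ lies in $\B(Q\times[-1,1])$, with norm $\lesssim\|f\|_{\B(Q)}$. Let $\mu$ be a nearly optimal measure for it, and put
\[
E(x)=\iint\sigma(\ip xw+w_0y+b)\,\kappa(y)\,dy\,d\mu(w,w_0,b).
\]
Then $E\in\B(\R^d)$, and $E=f$ on $Q$ because $\int y\kappa(y)\,dy=1$. The term $j=0$ of \eqref{eq:dyadic} is bounded by \eqref{eq:conv}.

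Write $g_u$ for the push-forward of $g(t)\,dt$ along $t\mapsto ut$. For $j\ge1$ and $u=2^{-j}|w|$, the operator $\Pi_j$ acts on a function of $\ip xw$ by convolving its profile with $\psi_u$. Hence
\[
\Pi_jE(x)=\iint\sigma(\ip xw+b+t)\,d(\psi_u*\kappa_{w_0})(t)\,d\mu(w,w_0,b).
\]
Both $\psi$ and $\kappa$ have mean zero, so they have Schwartz antiderivatives $\tilde\psi$ and $\tilde\kappa$. The measure $\psi_u*\kappa_{w_0}$ vanishes if $uw_0=0$. Otherwise,
\[
\psi_u*\kappa_{w_0}=\frac u{w_0}\,\tilde\psi_u*(\kappa')_{w_0}=\frac{w_0}u\,(\psi')_u*\tilde\kappa_{w_0}.
\]
With $\lambda=1+\|w\|+|w_0|+|b|$, this gives
\[
\int(\lambda+|t|)^s\,d|\psi_u*\kappa_{w_0}|(t)\lesssim\lambda^s\min\Big(\frac u{|w_0|},\frac{|w_0|}u\Big).
\]
The sum of these minima over $j$ is at most $4$, which proves \eqref{eq:dyadic}.

The kernels of $m(D)(\Pi_{j-1}+\Pi_j+\Pi_{j+1})$, with $\Pi_{-1}=0$, are uniformly bounded in $L^1((1+|y|)^s\,dy)$. So \eqref{eq:conv} and \eqref{eq:dyadic} give the multiplier bound. Finally, $E$ is the limit in $\B(\R^d)$ of the smooth functions $\sum_{j\le J}\Pi_jE$. The last claim holds for these, and the maps $g\mapsto g(r\,\cdot)-g(0)$ are uniformly bounded for $r\le1$.
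\end{proof}

\subsection{Interior regularity}\label{sec:interior}
When $s$ is small compared to $d$, the solution is not known to have any finite Barron norm, so there is nothing to bootstrap. Instead we construct a Barron solution of a localized equation and identify it with the given one.

Let $H$ be $\R^d$ or $\{x_d\ge0\}$. Fix $0<\alpha<1$ no larger than the exponent in \eqref{eq:order} and the H\"older exponent of the solution. Call a map $q(x)=y+\ell x$ with $\ell>0$ \emph{admissible} if $y\in H$ and $q(2\X)\subseteq\X$. Let $Y$ be the space of real functions on $H$ with finite norm
\[
\|f\|_Y=\|f\|_{C^\alpha(H)}+\sup_{q\text{ admissible}}\|f\circ q\|_{\B(\X\cap q^{-1}H)} .
\]
It is complete, and multiplication on it is bounded. For admissible $q$,
\begin{equation}\label{eq:whitney}
\|f\circ q\|_{\B(\frac32\X\cap q^{-1}H)}\lesssim\|f\|_Y\le\|f\|_{C^\alpha(H)}+\|f\|_{\B(\X\cap H)} .
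\end{equation}
The second inequality holds because composition with $q$ has norm at most $1$. For the first, apply \eqref{eq:glue} with a fixed partition of unity on $\frac32\X$ whose supports have diameter at most $\frac14$. The resulting terms are bounded because $q(z+\cdot/4)$ is admissible for every $z\in\frac32\X\cap q^{-1}H$.

\begin{lemma}\label{lem:fixed}
Let $T$ be a linear operator that is bounded on $C^\alpha(H)$ and on $Y$. Let $N$ be real analytic near $(0,0)$, with $N(0,0)=0$ and $\partial_vN(0,0)=0$. There is an $\eps>0$ such that
\[
v=h+TN(v,c)\quad\text{and}\quad\|v\|_{C^\alpha(H)}+\|h\|_Y+\|c\|_Y\le\eps
\]
imply $v\in Y$. If $\B=\B^s_{\tanh}$, it suffices that $N$ is smooth.
\end{lemma}
\begin{proof}
With $z=(v,v',c)$, Taylor's formula gives
\[
N(v,c)-N(v',c)=\sum_kz_k\,G_k(z)(v-v'),\qquad N(0,c)=G(c)c,
\]
where the matrices $G_k$ and $G$ are analytic or smooth as $N$ is. Composition with them is bounded on a small ball of $C^\alpha(H)$ and of $Y$. For $Y$ this follows from their power series in the analytic case, and from point 2 of Proposition~\ref{prop:calculus} in the smooth case. So for small $\delta$ and $\eps\ll\delta$, the map $v'\mapsto h+TN(v',c)$ is a contraction of the closed $\delta$-ball of each of the two spaces. Its fixed point in $Y$ lies in the $\delta$-ball of $C^\alpha(H)$, and hence equals $v$.
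\end{proof}

\begin{lemma}\label{lem:multY}
If $H=\R^d$ and $m\in S^0$ is such that $m(D)$ preserves real functions, then $m(D)$ is bounded on $Y$.
\end{lemma}
\begin{proof}
Let $\|g\|_Y\le1$. Then $m(D)g$ is bounded in $C^\alpha(\R^d)$. For admissible $q$, the symbols $m_\ell=(1-\zeta)\,m(\cdot/\ell)$ lie in a bounded subset of $S^0$. By \eqref{eq:whitney}, the restriction of $g\circ q$ to $\frac32\X$ has bounded norm. Let $E$ be its extension from Lemma~\ref{lem:dyadic}. Then
\[
(m(D)g)\circ q=m_\ell(D)E+m_\ell(D)(g\circ q-E)+\zeta(D)\big[(m(D)g)\circ q\big].
\]
The first term is bounded in $\B(\R^d)$ by Lemma~\ref{lem:dyadic}. The second has bounded derivatives on $\frac54\X$, since $g\circ q-E$ vanishes on $\frac32\X$ and is $\lesssim(1+|x|)^s$. The third has bounded derivatives because $m(D)g$ is bounded. So all three are bounded in $\B(\X)$, uniformly in $q$.
\end{proof}

From now on, $\chi$ is a smooth function that equals $1$ on $2\X$ and is supported in the interior of $3\X$.

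\begin{proof}[Proof of the main statement and point 1 of Theorem~\ref{th:main}]
It remains to show that an elliptic solution $v$ lies in $\B$ near a given point, which we take to be $0$. Write $\bar v=v(0)$, $\bar a=a(0)$ and $A_i=\partial_vF_i(\bar v,\bar a)$. For $c=(c_0,c_1)$ and $1\le i\le d$, define
\[
N_i(z,c)=A_iz-F_i(\bar v+z,\bar a+c_0)+F_i(\bar v,\bar a),\qquad N_0(z,c)=c_1F_0(\bar v+z,\bar a+c_0).
\]
Then $N=(N_0,\dots,N_d)$ satisfies the hypotheses of Lemma~\ref{lem:fixed}. For small $r>0$ put
\[
v_r=\chi\cdot(v(r\,\cdot)-\bar v),\qquad c_r=\big(\chi\cdot(a(r\,\cdot)-\bar a),\,r\big).
\]
As $r\to0$ we have $v_r\to0$ in $C^\alpha(\R^d)$. By Lemma~\ref{lem:dyadic} and \eqref{eq:whitney}, also $c_r\to0$ in $Y$. Equation \eqref{eq:system} says that
\[
e_r=\sum_{i=1}^d\partial_i\big(A_iv_r-N_i(v_r,c_r)\big)-N_0(v_r,c_r)
\]
vanishes in the interior of $2\X$.

Let $A(\xi)=\sum_i\xi_iA_i$. By ellipticity, $-i(1-\zeta)(A^\top A)^{-1}A^\top$ is a symbol in $S^{-1}$. Its multiplier $T_0$ preserves real functions and satisfies $T_0\sum_iA_i\partial_i=1-\zeta(D)$. The operator $T(g_0,\dots,g_d)=T_0g_0+\sum_{i=1}^dT_0\partial_ig_i$ has its symbol in $S^0$, so it is bounded on $C^\alpha(\R^d)$ and on $Y$. Set
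\[
h_r:=v_r-TN(v_r,c_r)=\zeta(D)v_r+T_0e_r .
\]
The first expression shows that $h_r\to0$ in $C^\alpha(\R^d)$. On $\frac32\X$, the function $T_0e_r$ is the convolution of $e_r$ with a fixed Schwartz function. The second expression therefore shows that all derivatives of $h_r$ tend to zero uniformly there. By \eqref{eq:whitney}, $h_r\to0$ in $Y$.

Lemma~\ref{lem:fixed} now gives $v_r\in Y$ for small $r$. Taking $q(x)=x/2$ yields $v\in\B(\frac r2\X)$.
\end{proof}

\subsection{Second order equations and flat boundaries}\label{sec:boundary}
We now take $\B=\B^s_{\tanh}$, which equals $\A^s$ on bounded sets. At the boundary we need an estimate for the Laplacian.

\begin{lemma}\label{lem:halfspace}
Let $H'=\{x_d\ge-t\}$ with $t\ge0$, and let $z\in C^2(\frac32\X\cap H')$ vanish on $\frac32\X\cap\partial H'$. Then, uniformly in $t$,
\[
\|z\|_{s+2,\X\cap H'}\lesssim\|\Delta z\|_{s,\frac32\X\cap H'}+\sup|z| .
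\]
\end{lemma}
\begin{proof}
Let $f\in\A^s$ extend $\Delta z$ with the same norm. Let $z_1$ be the sum of $-(1-\zeta(D))|D|^{-2}f$ and of $\chi$ times the Newtonian potential of $\chi\,\zeta(D)f$. Then $\Delta z_1=f$ on $2\X$. We have $\|z_1\|_{s+2}\lesssim\|f\|_s$, by point 3 of Proposition~\ref{prop:calculus} for the first summand and by smoothness for the second. Point 4 gives a harmonic $z_2\in\A^{s+2}(H')$ that equals $z_1$ on $\partial H'$ and obeys the same bound.

The function $z-z_1+z_2$ is bounded and harmonic in $\frac32\X\cap H'$, and vanishes on the part of $\partial H'$ in this set. By odd reflection it is harmonic in the $\frac14$-neighbourhood of $\X\cap H'$. Interior estimates bound its derivatives near $\X\cap H'$, and hence its norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
\emph{Interior points.} In point 1, the unknown $v=(u,p,M)=(u,\nabla u,\nabla^2u)$, with $M$ symmetric, solves
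\[
\partial_iu=p_i,\quad\partial_ip_j=M_{ij},\quad\partial_iM_{jk}-\partial_jM_{ik}=0,\quad\partial_i[F(M,p,u,a)]=0 .
\]
Let $(\dot u,\dot p,\dot M)$ lie in the kernel of the symbol at $\xi\ne0$. The first three equations give $\dot u=0$, $\dot p=0$ and $\dot M=t\xi\xi^\top$, and the last gives $t=0$. So $v$ is elliptic, and lies locally in $\A^s$ by Theorem~\ref{th:main}. In point 2 the same holds for $v=(u,p)$, using $\partial_iu=p_i$, $\partial_ip_j-\partial_jp_i=0$ and $\diver A=B$.

If $g$ and $\nabla g$ lie locally in $\A^t$, then $g$ lies locally in $\A^{t+1}$. Indeed, after multiplying $g$ by a cutoff, this follows from point 3 of Proposition~\ref{prop:calculus} and $g=(1-\Delta)^{-1}(g-\diver\nabla g)$. Applying this twice for point 1 and once for point 2 settles the interior points.

\emph{Points of $\Gamma$.} Extend the boundary values near the point to some $g\in\A^{s+2}$. Replace $u$ by $u-g$, and append $g$, $\nabla g$ and $\nabla^2g$ to $a$. After an affine change of variables, the point is $0$, the domain is locally $H=\{x_d\ge0\}$, and $\partial_MF=I$ at $0$. Now $u$ and its second order Taylor polynomial $P$ at $0$ vanish on $\partial H$ near $0$. Put
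\[
u_r=r^{-2}\chi\cdot(u-P)(r\,\cdot),\quad v_r=(u_r,\nabla u_r,\nabla^2u_r),\quad c_r=\big(\chi\cdot(a(r\,\cdot)-a(0)),\,r\chi x,\,r\big).
\]
Again $v_r\to0$ in $C^\alpha(H)$ and $c_r\to0$ in $Y$. On $2\X\cap H$ we have $\Delta u_r=N(v_r,c_r)$, where
\[
N(z,c)=\tr z_2-F\big(\nabla^2P+z_2,\ \nabla P(c_1)+c_2z_1,\ P(c_1)+c_2^2z_0,\ a(0)+c_0\big)
\]
for $z=(z_0,z_1,z_2)$ and $c=(c_0,c_1,c_2)$. This map satisfies $N(0,0)=0$ and $\partial_zN(0,0)=0$.

Fix a smooth bounded domain in $H$ whose closure contains $3\X\cap H$. Let $Gf$ be $\chi$ times the solution of $\Delta z=f$ in that domain with zero boundary values. Then $G:C^\alpha(H)\to C^{2,\alpha}(H)$ is bounded [Gilbarg and Trudinger, 2001, Theorems 6.6 and 6.14].

We claim that $T=(G,\nabla G,\nabla^2G)$ is bounded on $Y$. Let $\|f\|_Y\le1$, and let $q(x)=y+\ell x$ be admissible. Let $L$ be the first order Taylor polynomial of $Gf$ at $y$ if $y_d>\frac32\ell$, and at the projection of $y$ onto $\partial H$ otherwise. In the second case $L$ vanishes on $\partial H$. On $\frac32\X\cap q^{-1}H$, the function $z=\ell^{-2}(Gf-L)\circ q$ is bounded and satisfies $\Delta z=f\circ q$. By Lemma~\ref{lem:halfspace} and \eqref{eq:whitney}, it is bounded in $\A^{s+2}(\X\cap q^{-1}H)$. The claim follows from $(\nabla^kGf)\circ q=\ell^{2-k}\nabla^kz+(\nabla^kL)\circ q$ for $k\le2$.

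The function $u_r-GN(v_r,c_r)$ tends to zero in $C^{2,\alpha}(H)$, is harmonic in $2\X\cap H$, and vanishes on $\partial H$. By reflection, all its derivatives tend to zero near $\X\cap H$. Hence $v_r-TN(v_r,c_r)\to0$ in $Y$, and Lemma~\ref{lem:fixed} gives $v_r\in Y$ for small $r$. In particular $\Delta u_r\in\A^s(\frac12\X\cap H)$, so $u_r\in\A^{s+2}(\frac13\X\cap H)$ by Lemma~\ref{lem:halfspace}. The local results combine by \eqref{eq:glue}.
\end{proof}

\subsection{Dependence on the dimension}\label{sec:dimension}
The constants above depend on $d$. We show that this can be avoided for small perturbations of $1-\Delta$ on $\R^d$, but not in general. By Proposition~\ref{prop:model}, passing between $\A^s$ and $\B^s_{\tanh}(\X)$ costs only dimension-free factors.

\begin{proposition}\label{prop:small}
For $s>0$ there are $\eps,C>0$, independent of $d$, with the following property. If
\[
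\|\ip\omega{(A-I)\omega}\|_s+\|\ip\omega B\|_s+\|V-1\|_s\le\eps\qquad\text{for all }|\omega|=1,
\]
then for every $f\in\A^s$ the equation $-\tr(A\nabla^2u)+\ip B{\nabla u}+Vu=f$ has a solution on $\R^d$ with
\[
\|u\|_s+\sup_{|\omega|=1}\|\ip\omega{\nabla^2u\,\omega}\|_s\le C\|f\|_s,\qquad\|u\|_{s+2}\le Cd\,\|f\|_s .
\]
The same conclusion holds for $u-\log\det(I+\nabla^2u)=f$ when $f$ is real and $\|f\|_s\le\eps$.
\end{proposition}
\begin{proof}
The operator $R=(1-\Delta)^{-1}$ maps $\psi(\ip xw+b)$ to $(1+|w|^2)^{-1}h(\ip xw+b)$, where
\[
\hat h(\tau)=\frac{1+|w|^2}{1+\tau^2|w|^2}\,\hat\psi(\tau).
\]
These $h$ form a bounded set of Schwartz functions of one variable. Taking the gradient or the Hessian produces a factor $w$ or $ww^\top$, and $(1+\|w\|)^2\le2d(1+|w|^2)$. So $u=Rg$ obeys the stated bounds with $g$ in place of $f$.

The linear equation becomes
\[
g=f+\tr\big((A-I)\nabla^2Rg\big)-\ip B{\nabla Rg}-(V-1)Rg .
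\]
By the product inequality, applied neuron by neuron, the operator on the right has norm $O(\eps)$ on $\A^s$. A Neumann series gives $g$.

The nonlinear equation becomes $g=f-\sum_{k\ge2}\frac{(-1)^k}k\tr\big((\nabla^2Rg)^k\big)$, which is legitimate because $\nabla^2Rg(x)$ has operator norm $\lesssim\|g\|_s$. Since $|\tr(w_1w_1^\top\cdots w_kw_k^\top)|\le\prod_i|w_i|^2$, the $k$-th term comes from a $k$-linear map on $\A^s$ of norm at most $C^k$. The contraction principle gives $g$. All constants are dimension-free.
\end{proof}

The next example uses a function of an inner product, as in [Daniely, 2017].

\begin{proposition}\label{prop:large}
For $d$ divisible by $4$ there is a polynomial $a$, with $1\le a\le257$ on $\X$ and $\|a\|_{s,\X}\le C_s$, such that every solution of $a\Delta u=1$ satisfies $\|\Delta u\|_{s,\frac12\X}\ge c\,e^{d/14}$. Here $c>0$ is absolute.
\end{proposition}
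\begin{proof}
Let $n=d/2$ and write points as $(x,y)\in\R^n\times\R^n$. Put $z=\frac4n\ip xy$ and $a=1+16z^2$. The bound on $\|a\|_{s,\X}$ follows from the product inequality.

Regard functions of $x,y\in\{\pm\frac12\}^n$ as $2^n\times2^n$ matrices. By Fourier inversion, a $\varphi$-neuron is a mixture, of bounded mass, of rank one matrices with unimodular entries. So $2^{-n}$ times the trace norm of a function is at most an absolute constant times its norm in $\A^s(\frac12\X)$.

Now $1/a=\frac18\int e^{-|\tau|/4}e^{i\tau z}\,d\tau$. The matrices $e^{i\tau z}$ are diagonal in the Walsh basis, with eigenvalues $2^n\cos^{n-k}(\tau/n)\,(i\sin(\tau/n))^k$ of multiplicity $\binom nk$. For even $k$ these do not change sign, since $n$ is even. Summing over even $k$ shows that $2^{-n}$ times the trace norm of $1/a$ is at least
\[
\frac1{16}\int e^{-|\tau|/4}\big(\cos(\tau/n)+\sin(\tau/n)\big)^n\,d\tau\ge c\,2^{n/2}e^{-\pi n/16}\ge c\,e^{n/7},
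\]
where we kept only the range $|\tau-\pi n/4|\le1$.
\end{proof}

\section{The sigmoidal spaces in the RePU hierarchy}\label{sec:repu}
We first show that $\B^s_{\tanh}$ is the only Barron space of order $s$ inside $\B_{\repu_s}$ with elliptic regularity, and then identify it as an interpolation space.

Both arguments use the function $R_t=\zeta\cdot\repu_t$, which equals $\repu_t$ on $[-1,1]$. For $0<\eps\le1$ and an integer $M>t+1$, cutting off with $\zeta(\cdot/\eps)$ splits it as
\begin{equation}\label{eq:split}
R_t=R^0+R^1,\qquad\|R^0\|_{L^1}\lesssim\eps^{t+1},\qquad\|R^1\|_{W^{M,1}}\lesssim\eps^{t+1-M}.
\end{equation}
Taking $\eps=2^{-j}$ gives $\|\Pi_jR_t\|_{L^1}\lesssim2^{-j(t+1)}$. All implicit constants in this section are dimension-free.

\subsection{Uniqueness of the sigmoidal space}
\begin{proposition}\label{prop:extra}
For $s>0$, a function $f$ lies in $\B^s_{\tanh}([-1,1]^d)$ if and only if $yf(x)$ lies in $\B_{\repu_s}([-1,1]^{d+1})$. The two norms are equivalent, with dimension-free constants.
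\end{proposition}
\begin{proof}
One direction follows from the product inequality and Proposition~\ref{prop:model}. For the other, we integrate a representation of $yf(x)$ against $\kappa(y)$, which recovers $f$. A neuron $\repu_s(\ip xw+w_0y+b)$, normalized so that $\|w\|+|w_0|+|b|=1$, becomes $k(\ip xw+b)$ with
\[
k(t)=\int R_s(t+w_0y)\,\kappa(y)\,dy .
\]
It suffices to show $\|k\|_s\lesssim1$. If $w_0=0$ then $k=0$. Otherwise,
\[
\|\Pi_jk\|_{L^1}\lesssim2^{-j(s+1)}\min\big(2^j|w_0|,\,(2^j|w_0|)^{-1}\big).
\]
The first bound follows from $\int\kappa=0$ and Bernstein's inequality. The second is needed only for $j\ge1$. It follows by integrating by parts in $y$, because $\Pi_jR_s$ has an antiderivative with $L^1$ norm $\lesssim2^{-j(s+2)}$. Point 2 of Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of point 2 of Theorem~\ref{th:main}]
Suppose that $\B^s_\sigma$ embeds into $\B_{\repu_s}$ and is closed under products. For $f\in\B^s_\sigma$ we then have $yf(x)\in\B_{\repu_s}$, so $f\in\B^s_{\tanh}$. The opposite inclusion is Proposition~\ref{prop:model}. Conversely, $\B^s_{\tanh}$ is closed under products.

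For the examples, fix an integer $M>s$. The $M$-th differences of $\varphi(wt+b)$ with step $\delta$ are $\lesssim\min(1,(\delta|w|)^M)$. By dominated convergence, those of any function in $\A^s([-1,1])$ are uniformly $o(\delta^s)$. The $M$-th difference of $\repu_s$ on the points $(1-M)\delta,\dots,0,\delta$ equals $\delta^s$. Hence
\begin{equation}\label{eq:notin}
\repu_s\notin\A^s([-1,1]).
\end{equation}
The other listed activation functions are $C^1$ with $\sigma''\in L^1(\R)$, so their spaces embed into $\B_{\repu_1}$ [Heeringa et al., 2023, Theorem 1]. For each of them, the functions $\sigma(\lambda t)/\lambda$ with $\lambda\ge1$ are bounded in $\B^1_\sigma$ and tend to $\repu_1$ as $\lambda\to\infty$. If $\B^1_\sigma=\A^1$ on $[-1,1]$, the two norms would be equivalent, and Lemma~\ref{lem:mink} would contradict \eqref{eq:notin}.
\end{proof}

\subsection{Interpolation}
Write $\mathsf K(\tau,f)=\inf_{f=f_0+f_1}\big(\|f_0\|_{\B_{\repu_{s_0}}}+\tau\|f_1\|_{\B_{\repu_{s_1}}}\big)$. The norm of the real interpolation space is $\|f\|_{\theta,1}=\int_0^\infty\tau^{-\theta-1}\mathsf K(\tau,f)\,d\tau$. The next proposition is point 3 of Theorem~\ref{th:main}.

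\begin{proposition}\label{prop:interp}
If $0\le s_0<s<s_1$ and $s=(1-\theta)s_0+\theta s_1$, then
\[
\|f\|_{\theta,1}\lesssim\|f\|_{s,\X}\lesssim d^{s+1}\|f\|_{\theta,1}.
\]
\end{proposition}
\begin{proof}
Let $\mu$ represent $f$ in $\A^s(\X)$. Splitting $\mu$ and applying Lemma~\ref{lem:minimal} to each part gives
\[
\mathsf K(\tau,f)\lesssim\int\min\big((1+\|w\|)^{s_0},\,\tau(1+\|w\|)^{s_1}\big)\,d|\mu| .
\]
Integration in $\tau$ proves the first inequality.

For the second we smooth $f$ without leaving the cube. Fix an integer $M>s_1+1$. Let $Z$ be a random vector whose coordinates are independent and have a fixed density in $C_c^\infty(-1,1)$. For $0<\eps\le\eps_0=1/(2M)$, put
\[
P_\eps f(x)=\sum_{k=1}^M(-1)^{k+1}\binom Mk\,\mathbb E f\big(x+k\eps(Z-x)\big).
\]
If $\|\omega\|=1$, then $P_\eps$ maps $g(\ip x\omega)$ to $(p_\eps g)(\ip x\omega)$, where $p_\eps$ is given by the same formula with $\ip Z\omega$ in place of $Z$. On $(-1,1)$, the operator $p_\eps$ is bounded on $L^1$ and on $W^{M,1}$, because its changes of variable have slope in $[\frac12,1]$. Moreover,
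\[
\|g-p_\eps g\|_{L^1}\lesssim\eps^M\|g\|_{W^{M,1}},\qquad\|p_\eps g\|_{W^{M,1}}\lesssim(d/\eps)^M\|g\|_{L^1}.
\]
The first bound holds because $g-p_\eps g$ is, up to sign, an average of $M$-th differences, which we write as integrals of $g^{(M)}$. For the second, some $|\omega_i|$ is at least $1/d$, so the $k$-th derivative of the density of $\ip Z\omega$ has $L^1$ norm $\lesssim d^k$.

Let $0\le t\le s_1$. A normalized $\repu_t$ neuron has the profile $g(y)=R_t(\lambda y+b)$ with $\lambda\ge0$ and $\lambda+|b|=1$. On $(-1,1)$ it splits as in \eqref{eq:split}: for $\lambda\ge\frac13$ this is inherited from $R_t$, and for $\lambda<\frac13$ all derivatives of $g$ are bounded. Hence $h=(p_{\eps/2}-p_\eps)g$ satisfies
\[
\|h\|_{L^1}\lesssim\eps^{t+1},\qquad\|h\|_{W^{M,1}}\lesssim(d/\eps)^M\eps^{t+1}.
\]
Points 3 and 1 of Lemma~\ref{lem:basic} now give
\[
\|(P_{\eps/2}-P_\eps)f\|_{s,\X}\lesssim d^{s+1}\eps^{t-s}\|f\|_{\B_{\repu_t}},
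\]
and in the same way $\|P_{\eps_0}f\|_{s,\X}\lesssim d^{s+1}\|f\|_{\B_{\repu_t}}$.

If $\|f\|_{\theta,1}<\infty$, then $f$ is a uniform limit of continuous functions, so $P_\eps f\to f$ as $\eps\to0$. We telescope along $\eps_j=2^{-j}\eps_0$ and use the bounds with $t=s_0$ and $t=s_1$. This gives
\[
\|f\|_{s,\X}\lesssim d^{s+1}\sum_{j\ge0}\eps_j^{s_0-s}\,\mathsf K(\eps_j^{s_1-s_0},f)\lesssim d^{s+1}\|f\|_{\theta,1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repu}]
By Propositions~\ref{prop:interp} and~\ref{prop:model}, $\B_{\repu_s}\hookrightarrow\B^t_{\tanh}\hookrightarrow\B_{\repu_t}$ on bounded sets whenever $0<t<s$. So the first claim follows from Theorem~\ref{th:second} and the $\repu$ hierarchy.

The equation $\Delta u=(2+x_2)\repu_s(x_1)$ has $C^{2,\alpha}$ solutions near $0\in\R^2$. Suppose that one of them lies in $\B_{\repu_{s+2}}$ near $0$. Differentiating twice puts $x_2\repu_s(x_1)$ in $\B_{\repu_s}$ near $0$, and by homogeneity on $[-1,1]^2$. Proposition~\ref{prop:extra} then contradicts \eqref{eq:notin}.
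\end{proof}

\section{Discussion and conclusion}
For a Barron space, elliptic regularity is decided by one algebraic property, closure under products. No level $s>0$ of the $\repu$ hierarchy has this property, so raising $s$ does not produce a sharp regularity theory. The loss is arbitrarily small, however, and it disappears after interpolation. The interpolated scale is generated by the single activation function $\tanh$, and it is this scale that plays the role of the Sobolev or H\"older spaces.

The results have three limitations. First, for large data they give membership in the Barron space, and hence an approximation exponent that does not deteriorate with $d$, but no useful bound on the constant. Proposition~\ref{prop:large} shows that a polynomial bound on the Barron norm needs further assumptions. Second, we treat only flat parts of the boundary, and make no claim about curved boundaries or edges. Third, we have identified the Barron spaces that are closed under products only among those that embed into $\B_{\repu_s}$. The cosine shows that there are others. By Theorem~\ref{th:main}, any further activation function with this property also has interior elliptic regularity.

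\section*{References}
\begingroup\small
Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.

Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.} 131.

Cand\`es, E. J. (1998). \emph{Ridgelets: theory and applications}. PhD thesis, Stanford University.

Chen, Z., Huang, L., Yang, M., and Zhou, S. (2026). Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.

Chen, Z., Lu, J., and Lu, Y. (2021). On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539.

Chen, Z., Lu, J., Lu, Y., and Zhou, S. (2023). A regularity theory for static Schr\"odinger equations on $\R^d$ in spectral Barron spaces. \emph{SIAM J. Math. Anal.} 55.

Choulli, M., Lu, S., and Takase, H. (2025). Functional analysis and partial differential equations in spectral Barron spaces. arXiv:2507.06778.

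Daniely, A. (2017). Depth separation for neural networks. \emph{Conference on Learning Theory}.

E, W., and Wojtowytsch, S. (2022a). Some observations on high-dimensional partial differential equations with Barron data. \emph{Mathematical and Scientific Machine Learning}.

E, W., and Wojtowytsch, S. (2022b). Representation formulas and pointwise properties for Barron functions. \emph{Calc. Var. Partial Differential Equations} 61.

Feichtinger, H. G., and Gr\"ochenig, K. (1989). Banach spaces related to integrable group representations and their atomic decompositions, I. \emph{J. Funct. Anal.} 86.

Gilbarg, D., and Trudinger, N. S. (2001). \emph{Elliptic partial differential equations of second order}. Springer.

Heeringa, T. J., Spek, L., Schwenninger, F., and Brune, C. (2023). Embeddings between Barron spaces with higher order activation functions. arXiv:2305.15839.

Lu, S., and Zhang, L. (2026). On generalized Barron spaces for shallow neural networks. arXiv:2608.06843.

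Marwah, T., Lipton, Z. C., Lu, J., and Risteski, A. (2023). Neural network approximations of PDEs beyond linearity: a representational perspective. \emph{International Conference on Machine Learning}.

Meyer, Y. (1992). \emph{Wavelets and operators}. Cambridge University Press.

Mironescu, P., and Russ, E. (2015). Traces of weighted Sobolev spaces. Old and new. \emph{Nonlinear Anal.} 119.

Stein, E. M. (1993). \emph{Harmonic analysis}. Princeton University Press.

Vaishampayan, M., and Wojtowytsch, S. (2024). Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: a regularity and approximation perspective. arXiv:2412.07728.

Wojtowytsch, S. (2026). Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.

Wu, L. (2023). Embedding inequalities for Barron-type spaces. \emph{J. Mach. Learn.} 2.
\par\endgroup

\appendix
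\section{From band-limited to general activation functions}
This appendix proves the embedding used in Propositions~\ref{prop:model} and~\ref{prop:interp}.

\begin{lemma}\label{lem:minimal}
Let $s\ge0$. Let $\sigma$ be a Borel function with $|\sigma(t)|\lesssim(1+|t|)^s$ that is not almost everywhere equal to a polynomial. If $f=\int\varphi(\ip xw+b)\,d\mu$, then $\|f\|_{\B^s_\sigma(\X)}\lesssim|\mu|_s$, with a dimension-free constant.
\end{lemma}
\begin{proof}
We first show that $\B^s_\sigma(\R)$ contains the Schwartz space. Since $\hat\sigma$ is not supported at the origin, there is an $\eta$ with $\hat\eta\in C_c^\infty(\R\setminus\{0\})$ such that $g=\sigma*\eta$ has $g(0)\ne0$. Take $\rho\in C_c^\infty(1,2)$ with integral $1$, and put
\[
\psi_0(t)=\int g(\omega t)\rho(\omega)\,d\omega=\frac1{2\pi}\big\langle\hat g(\tau),\hat\rho(-t\tau)\big\rangle .
\]
The first expression shows that $\psi_0\in\B^s_\sigma(\R)$ and $\psi_0(0)\ne0$. The second shows that $\psi_0$ is a Schwartz function, because the distribution $\hat g$ has compact support away from $0$.

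Thus $\hat\psi_0$ has no zeros on some open interval not containing $0$. Finitely many positive or negative dilates of that interval cover $\supp\hat\psi$. A partition of unity then writes $\psi$ as a finite sum of convolutions of dilates of $\psi_0$ with Schwartz functions. So $\psi\in\B^s_\sigma(\R)$ by \eqref{eq:conv}, and $\varphi\in\B^s_\sigma(\R)$ by \eqref{eq:telescope}. For any Schwartz function $h$, the identity
\[
h=\sum_{j\ge0}\Pi_jh*2^{j+1}\varphi(2^{j+1}\cdot)
\]
and \eqref{eq:conv} give a representing measure. It depends linearly on $h$, and its weighted mass is bounded by a Schwartz seminorm of $h$.

As in [Heeringa et al., 2023], the push-forward along $(\omega,\beta)\mapsto(\omega w,\omega b+\beta)$ gives
\[
\|h(\ip xw+b)\|_{\B^s_\sigma(\R^d)}\le(1+\|w\|+|b|)^s\,\|h\|_{\B^s_\sigma(\R)} .
\]
If $|b|\le4(1+\|w\|)$, we apply this with $h=\varphi$. Otherwise, the neuron $\varphi(\ip xw+b)$ agrees on $\X$ with $h_b(\ip xw)$, where the functions $h_b(t)=\varphi(t+b)\,\zeta(4t/b)$ form a bounded set of Schwartz functions. In both cases the neuron has a representing measure of weighted mass $\lesssim(1+\|w\|)^s$. These measures are explicit and depend measurably on $(w,b)$, so we can integrate them against $\mu$.
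\end{proof}

\end{document}
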